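# Learning generative diffusion with wide auto-encoders: a sharp width threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a flow or diffusion model whose denoiser is a two-layer auto-encoder with $r$ hidden units, trained by online stochastic gradient descent on $n$ samples from a Gaussian mixture in dimension $d$. For fixed $r$, Cui, Pehlevan and Lu gave a non-rigorous derivation of deterministic equations for low-dimensional projections of the generated density. We prove that, for smooth odd activations and while their solution stays bounded, such equations hold for all widths $r=o(n)$, up to any constant multiple of $d$, with no rescaling of the network. The summary statistics are tracked in operator norm at the optimal rate $\sqrt{(r+\log n)/n}$, and the projected density is tracked in total variation. The condition $r=o(n)$ cannot be relaxed. We also prove that, even at widths proportional to $n$, a randomly initialized model with bounded weights generates asymptotically Gaussian marginals, whatever the target mixture.

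## Introduction

A diffusion model produces samples by running a differential equation whose drift is a trained network. An exact description of the samples therefore requires following both the training and the transport. Cui, Pehlevan and Lu [1] did so for a Denoising Auto-Encoder (DAE) trained with online Stochastic Gradient Descent (SGD). They obtained ordinary differential equations (ODEs) for summary statistics of the weights, and expressed the projected generated density through their solution.

That analysis keeps the number $r$ of hidden units fixed as $d\to\infty$, and leaves wider networks open. The restriction is substantial, since the generated density is an isotropic Gaussian outside the $r$-dimensional span of the weights. It is also not easy to remove. The output of the DAE is a sum over hidden units and is not divided by $r$, so entrywise estimates put powers of $r$ in the exponent of Grönwall's inequality. Moreover, a generated sample depends on an $r$-dimensional nonlinear process, on which a small error in the weights has an effect of order $\sqrt r$ times that error.

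In this manuscript we remove both losses, and identify the width at which the description ceases to hold.

### Main contributions

- We prove that the summary statistics follow deterministic ODEs with operator-norm error $O(\sqrt{(r+\log n)/n})$, with constants independent of the width (Theorem 2.1).
- We prove that projections of the generated density are Lipschitz in total variation with respect to the operator norm of the weights, uniformly in $r$ and $d$ (Theorem 2.2). This extends the characterization of [1] from $r=O(1)$ to $r=o(n)$ (Corollary 2.3).
- We show that the rate in Theorem 2.1 is optimal, and that the predicted density can be wrong as soon as $r$ is a small constant fraction of $n$ (Theorem 3.1).
- We show that, from a random initialization, one-dimensional marginals are Gaussian up to an error $d^{-1/2+o(1)}$, including at widths proportional to $n$ (Theorem 4.1).

### Related works

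**Deterministic limits of online SGD –** The method of summary statistics goes back to Saad and Solla [3] and was applied to auto-encoders in [4]. Rigorous limit theorems cover finitely many statistics [5], anisotropic Gaussian data [6], and non-Gaussian product mixtures [8]. Collins-Woodfin and Seroussi [7] treat Gaussian mixtures with commuting covariances and up to $O(\log d)$ classes. None of these results allows the number of trained directions to grow polynomially with $d$.

**Wide networks –** The bounds of [9, 10] hold at any width, but they are entrywise and concern scalar-output networks divided by their width. Tied auto-encoders are studied under a mean-field normalization in [11]. The closest operator-norm analysis we know of is [12]. It treats quadratic activations, isotropic inputs and SGD on the Stiefel manifold, with order $d^\beta$ teacher units, $\beta<1$. It relies on a matrix Riccati structure, and reaches longer training times than ours. Order-parameter equations for extensive-width networks before specialization are derived in [13]. These works do not address a generated density.

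**Gaussian bias of generative models –** Bardone, Merger and Goldt [14] prove that a single-unit denoiser learns pairwise statistics before higher-order ones. Latourelle-Vigeant et al. [15] prove that diffusion models trained in the lazy regime generate asymptotically Gaussian samples, through a delocalization mechanism. Theorem 4.1 is a counterpart in which all weights are trained and the width is arbitrary up to order $d$.

**Concentration of measure –** We use Talagrand's inequality [16] with the duality argument of Bobkov and Götze [17], and Chatterjee's second-order Poincaré inequality [21]. Transport inequalities are propagated along SGD by Marton's sequential coupling [18, 19], as was done for mean-field networks in [20].

## 1 Problem formulation

The model is that of [1]. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for entrywise products.

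**Sampling –** Fix interpolation schedules $\alpha_t,\beta_t$ and a diffusion schedule $\epsilon_t\ge0$, as in [2]. Given a denoiser $f$, a sample is generated from $X_0\sim\mathcal N(0,I_d)$ by
$$dX_t=[\Gamma_tf(t,X_t)+\Delta^0_tX_t]\,dt+\sqrt{2\epsilon_t}\,d\mathsf B_t,\tag{1}$$
where $\mathsf B$ is a Brownian motion and
$$\Gamma_t=\dot\beta_t-\frac{\dot\alpha_t\beta_t}{\alpha_t}+\frac{\epsilon_t\beta_t}{\alpha_t^2},\qquad \Delta_t^0=\frac{\dot\alpha_t}{\alpha_t}-\frac{\epsilon_t}{\alpha_t^2}.$$
The equation is run up to a time $t_f<1$.

**Architecture –** With parameters $\theta=(W,v,b)\in\mathbb R^{d\times r}\times\mathbb R^r\times\mathbb R$ and a time encoding $p_t$,
$$f_\theta(t,x)=bx+W\sigma(W^\top x+p_tv).$$
Our $W$ is the matrix $w/\sqrt d$ of [1]. We set $\Delta_t=b\Gamma_t+\Delta^0_t$. For a fixed $E\in\mathbb R^{d\times R}$ with orthonormal columns, $\Pi\hat\rho_\theta(t)$ denotes the law of $E^\top X_t$.

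**Training –** Each step draws independent $x_0\sim\mathcal N(0,I_d)$ and $x_1\sim\rho$. Put $x_t=\alpha_tx_0+\beta_tx_1$ and $\mathcal L=\mathbb E_t\|f_\theta(t,x_t)-x_1\|^2$, where $\mathbb E_t$ averages over any fixed distribution on $[0,1]$. The update is
$$W^+=W-\frac\eta d(\nabla_W\mathcal L+\lambda W),\qquad v^+=v-\frac\eta d(\nabla_v\mathcal L+\lambda v),\qquad b^+=b-\frac\eta{d^2}\partial_b\mathcal L.\tag{2}$$
We write $\theta_k$ for the iterates, $\delta=2\eta/d$ for the time step, and $\tau=n\delta$ for the training time.

**Target density –** The target is $\rho=\int\mathcal N(\mu(c),\Sigma(c))\,d\pi(c)$, and $\mathbb E_c$ is the average over $c\sim\pi$. Let $\Lambda=\mathbb E\|x_1\|^2/d$. To treat $x_0$ and $x_1$ together, we set $(\mu_0,\Sigma_0)=(0,I_d)$ and $(\mu_1,\Sigma_1)=(\mu(c),\Sigma(c))$.

**High-dimensional regime –** Throughout, we assume the following for some $B\ge1$.

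- (A1) $\sigma\in C^4$ is odd, and its first four derivatives are bounded by $B$. Examples are $\tanh$, $\mathrm{erf}$ and the identity.
- (A2) $\|\mu(c)\|\le B$ and $\|\Sigma(c)\|\le B$ for all $c$.
- (A3) $|\alpha_t|,|\beta_t|,|p_t|\le B$. On $[0,t_f]$, the functions $\Gamma_t,\Delta^0_t,\epsilon_t,p_t$ are continuous and bounded by $B$.
- (A4) $r\le Bd$, $0<\eta\le B$, $0\le\lambda\le B$ and $\tau\le B$.

The covariances need not commute, and the centroids may span any subspace. Constants $C$ depend only on $B$ and $R$, and may change from line to line. Further dependence is shown by a subscript. Finally, let
$$\mathcal K_B=\{\theta:\ \|W\|\le B,\ \|v\|\le B,\ |b|\le B\}.$$

## 2 Characterization of the generated density at growing width

### 2.1 The learning dynamics

Write $z_t=W^\top x_t$ and $\mathcal Q=W^\top W$. One SGD step is built from the vectors
$$h_t=\alpha_tz_0+\beta_tz_1+p_tv,\qquad s_t=\sigma(h_t),$$
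$$u_t=\mathcal Qs_t+b\alpha_tz_0+(b\beta_t-1)z_1,\qquad g_t=\sigma'(h_t)\odot u_t,$$
through the combinations
$$\psi_0=\mathbb E_t[\alpha_t(bs_t+g_t)],\qquad \psi_1=\mathbb E_t[\beta_t(bs_t+g_t)-s_t],$$
$$\psi_v=\mathbb E_t[p_tg_t],\qquad K=\mathbb E_t[s_ts_t^\top]+\tfrac\lambda2I_r.$$

A *state* is a tuple $O=(S,m,v,b)$, where $m\in\mathbb R^{d\times r}$ and $S:\mathbb R^{d\times d}\to\mathbb R^{r\times r}$ is linear. The state of $\theta$ has $m=W$ and $S(P)=W^\top PW$. The summary statistics of [1] are
$$\mathcal Q=S(I),\qquad Q(c)=S(\Sigma(c)),\qquad M(c)=m^\top\mu(c),\qquad G=m^\top E.$$

Given a state and a cluster $c$, let $z_0\sim\mathcal N(0,\mathcal Q)$ and $z_1\sim\mathcal N(M(c),Q(c))$ be independent. Averaging over them, define
$$\bar\psi_j=\mathbb E\psi_j,\quad \mathsf A_j=\mathbb E\Big(\frac{\partial\psi_j}{\partial z_j}\Big)^{\!\top},\quad \mathsf C_j=\mathbb E\,\psi_j\psi_j^\top,\quad \mathsf H=\mathbb EK,\quad \omega=\frac1d\,\mathbb E\,\mathbb E_t[z_t\cdot s_t],\tag{3}$$
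for $j=0,1$, and also $\bar\psi_v=\mathbb E\psi_v$. The deterministic equations are
$$\begin{aligned}
\dot m&=-\mathbb E_c\Big[m\mathsf H+\sum_{j=0,1}\big(\mu_j\bar\psi_j^\top+\Sigma_jm\mathsf A_j\big)\Big],\\
\dot S(P)&=-\mathsf D(P)-\mathsf D(P^\top)^\top+\delta\,\mathbb E_c\sum_{j=0,1}\operatorname{tr}(P\Sigma_j)\,\mathsf C_j,\\
\dot v&=-\mathbb E_c\bar\psi_v-\tfrac\lambda2v,\\
\dot b&=-\mathbb E_t[b\alpha_t^2+\beta_t(b\beta_t-1)\Lambda]-\mathbb E_c\,\omega,
\end{aligned}\tag{4}$$
where
$$\mathsf D(P)=\mathbb E_c\Big[S(P)\mathsf H+\sum_{j=0,1}\big(m^\top P\mu_j\bar\psi_j^\top+S(P\Sigma_j)\mathsf A_j\big)\Big].$$

For commuting covariances, evaluating $S$ on the joint spectral projectors gives a system of the form obtained in [1]. The term $\omega$ is $O(r/d)$, and dropping it gives the closed form for $b$ found there.

Started from the state of $\theta_0$, the system (4) has a unique maximal solution $\bar O_\vartheta$ (Appendix A.3). Bars denote its components.

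**Theorem 2.1 (SGD dynamics).** *Fix $\theta_0$, and suppose that the solution of (4) exists on $[0,\tau]$ and satisfies*
$$\|\bar{\mathcal Q}_\vartheta\|\le B^2,\qquad\|\bar v_\vartheta\|\le B,\qquad|\bar b_\vartheta|\le B.\tag{H}$$
*Let $r+\log n\le q\le n/C$. For any deterministic matrix $P$ and vector $a$ of norm at most one, with probability at least $1-e^{-q}$,*
$$\max_{k\le n}\Big(\|W_k^\top PW_k-\bar S_{k\delta}(P)\|+\|(W_k-\bar m_{k\delta})^\top a\|+\|v_k-\bar v_{k\delta}\|+|b_k-\bar b_{k\delta}|\Big)\le C\sqrt{\frac qn}.$$

At fixed $\eta$ and $\tau$, the error vanishes for every $r=o(d)$. If $\eta\to0$ arbitrarily slowly at fixed $\tau$, it also vanishes for $r\asymp d$, which includes overcomplete networks.

Condition (H) concerns the deterministic system only. At fixed width it amounts to non-explosion, which any ODE description needs. At growing width, it holds on a time interval independent of $r$ and $d$ whenever $\theta_0\in\mathcal K_{B/2}$, because the drift is bounded uniformly in both (Appendix A.3).

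### 2.2 The transport

**Theorem 2.2 (Stability of the generative dynamics).** *For all $r$ and $d$, all $\theta,\theta'\in\mathcal K_B$ and all $t\le t_f$,*
$$d_{\rm TV}\big(\Pi\hat\rho_\theta(t),\Pi\hat\rho_{\theta'}(t)\big)\le C\big(\|W-W'\|+\|v-v'\|+|b-b'|\big).$$

The theorem includes deterministic sampling, $\epsilon_t=0$. Two samples driven by the same noise may be at distance of order $\sqrt r\,\|W-W'\|$. The proof shows that a fixed direction receives only a $1/\sqrt r$ share of this discrepancy, even though the Jacobian that propagates it depends on the sample.

### 2.3 The projected density

For $(\mathcal Q,G,v,b)$ with $\mathcal Q\succeq GG^\top$, set $\mathsf G=\begin{pmatrix}\mathcal Q&G\\G^\top&I_R\end{pmatrix}$. Consider the equation in $\mathbb R^{r+R}$
$$d\begin{pmatrix}Z_t\\Y_t\end{pmatrix}=\Big[\Delta_t\begin{pmatrix}Z_t\\Y_t\end{pmatrix}+\Gamma_t\begin{pmatrix}\mathcal Q\\G^\top\end{pmatrix}\sigma(Z_t+p_tv)\Big]dt+\sqrt{2\epsilon_t}\,\mathsf G^{1/2}d\mathsf B_t,\tag{5}$$
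started from $\mathcal N(0,\mathsf G)$. Let $\nu_t(\mathcal Q,G,v,b)$ be the law of $Y_t$. This is an equivalent form of the projected density in [1].

**Corollary 2.3 (Projected generated density).** *In the setting of Theorem 2.1, let $\varepsilon=\sqrt{q/n}$ and $\kappa=\lambda_{\min}(\bar{\mathcal Q}_\tau-\bar G_\tau\bar G_\tau^\top)\ge0$. With probability at least $1-e^{-q}$,*
$$\sup_{t\le t_f}d_{\rm TV}\Big(\Pi\hat\rho_{\theta_n}(t),\ \nu_t(\bar{\mathcal Q}_\tau,\bar G_\tau,\bar v_\tau,\bar b_\tau)\Big)\le\frac{C\varepsilon}{\sqrt{\kappa+\varepsilon}}.$$

The error tends to zero in probability whenever $n\to\infty$ and $r=o(n)$. It is of order $\sqrt{(r+\log n)/n}$ when $\kappa$ is bounded below.

## 3 Breakdown at proportional width

The threshold already appears in a very simple instance. Take
- $\sigma=\tanh$ and $\rho=\mathcal N(0,I_d)$;
- $\alpha_t=1-t$, $\beta_t=t$, and $\mathbb E_t$ equal to evaluation at $t=1/2$;
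- $p_t=\epsilon_t=\lambda=0$ and $\eta=1$;
- $b_0=0$, $v_0=0$, $W_0^\top W_0=I_r$, and $E$ a unit vector orthogonal to the columns of $W_0$.

**Theorem 3.1 (Sharpness).** *There are constants $\tau_0,t_0,\gamma_0,c_0>0$ such that, for $n=\lfloor\tau_0d/2\rfloor$, condition (H) holds for all $r\le\gamma_0d$, and the following is true.*

1. *For large $d$ and $\log d\le r\le\gamma_0d$, with probability at least $c_0$,*
$$\|W_n^\top E-\bar G_\tau\|\ge c_0\sqrt{r/d}.$$
2. *If $r=\lfloor\gamma d\rfloor$ with fixed $\gamma\in(0,\gamma_0]$, then for large $d$, with probability at least $c_0$,*
$$d_{\rm TV}\big(\Pi\hat\rho_{\theta_n}(t_0),\ \nu_{t_0}(\bar{\mathcal Q}_\tau,\bar G_\tau,\bar v_\tau,\bar b_\tau)\big)\ge c_0\gamma^2.$$

The mechanism is the following. Gradient noise gives each hidden unit an overlap of order $n^{-1/2}$ with $E$, which the ODEs do not see. The sampler adds up the squares of these overlaps, and the variance along $E$ grows by an amount of order $r/n$.

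## 4 Failure modes: wide networks remain Gaussian

At proportional width, random initial weights already have a total overlap of order one with any fixed direction. One might hope that this lets the model produce several modes. It does not.

**Theorem 4.1 (Gaussian marginals from a random start).** *Let $W_0$ have independent $\mathcal N(0,\varsigma^2/d)$ entries with $\varsigma\le B$, let $v_0=0$, fix $b_0$, and assume $n\le d^B$. Let $\mathcal A$ be the event that $\theta_k\in\mathcal K_B$ for all $k\le n$. Fix a unit vector $a$ and $t\le t_f$. Given $\theta_n$, let $\mathfrak d(\theta_n)$ be the total variation distance between the law of $a\cdot X_t$ and the Gaussian with the same mean and variance. Then, for every $\iota>0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathfrak d(\theta_n)\big]\le C_\iota\,d^{-1/2+\iota}.$$

The ratio $r/n$ need not be small here. By Theorem 2.1, $\mathcal A$ has high probability when (H) holds with $B/2$ in place of $B$ and $r+\log n\le n/C$. This range includes widths proportional to $n$.

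For example, take $\rho=\frac12\mathcal N(\mu,I_d)+\frac12\mathcal N(-\mu,I_d)$ with $\|\mu\|$ a positive constant. Its marginal along $\mu$ is at a positive distance from all Gaussians. On $\mathcal A$, no width $r\le Bd$ lets the model reproduce this marginal in bounded training time.

### Conclusions

The deterministic description of a diffusion model with a two-layer denoiser remains valid while the width is small compared with the number of samples, and in general no further. Several questions remain open. At growing width we need a smooth odd activation, so ReLU is not covered. We do not claim that the rate in Corollary 2.3 is optimal. When $r\asymp n$, Theorem 4.1 gives the shape of the marginals but not an equation for their variance.

## Appendix A. Proof of Theorem 2.1

We use the following facts in all appendices. Here $\xi$ is a standard Gaussian vector of any finite dimension, with law $\mathsf P$, and $q\ge2$.

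- (G1) $\mathcal W_2(\nu,\mathsf P)^2\le2\,\mathrm{KL}(\nu\|\mathsf P)$ for every law $\nu$ [16]. We combine this with the variational formula $\log\mathbb Ee^F=\sup_\nu\{\mathbb E_\nu F-\mathrm{KL}(\nu\|\mathsf P)\}$.
- (G2) $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$ [22].
- (G3) $\|\xi^\top A\xi-\operatorname{tr}A\|_{L^q}\le C(\sqrt q\|A\|_F+q\|A\|)$ [23].
- (G4) $\mathbb E(\xi\cdot V-\operatorname{div}V)^2\le\mathbb E\|V\|^2+\mathbb E\|\partial V\|_F^2$ for a vector field $V$ [24].
- (G5) If $F\in C^2$ has a finite fourth moment, its total variation distance to the Gaussian with the same mean and variance is at most $2\sqrt5\,\|\nabla F\|_{L^4}\|\nabla^2F\|_{L^4}/\operatorname{Var}F$. The Hessian is measured in operator norm [21, Theorem 2.2].

A variable is *$C$-subgaussian* if its $L^q$ norms are at most $C\sqrt q$, and *$C$-subexponential* if they are at most $Cq$. These conditions also bound the mean.

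### A.1 SGD update

Differentiating the loss in (2) gives
$$W^+=W-\delta U,\qquad U=x_0\psi_0^\top+x_1\psi_1^\top+WK,\tag{6}$$
$$v^+=v-\delta\big(\psi_v+\tfrac\lambda2v\big),\qquad b^+=b-\frac\delta d\,\mathbb E_t[x_t\cdot(bx_t-x_1)+z_t\cdot s_t].$$
Gaussian integration by parts yields
$$\mathbb E[x_j\psi_j^\top\mid c]=\mu_j\bar\psi_j^\top+\Sigma_jW\mathsf A_j.\tag{7}$$

### A.2 Width-free bounds on the coefficients

View $s_t$ and $g_t$ as functions of $y=(z_0,z_1,v)\in\mathbb R^{3r}$, with parameters $(\mathcal Q,b)$. Both are odd in $y$. Call a Gaussian vector $Y\in\mathbb R^{3r}$ *admissible* if its mean and its covariance, which may be singular, have norm at most $C$.

A *regular product* is an odd map $\Phi=\varphi\odot\chi:\mathbb R^{3r}\to\mathbb R^r$ such that:
- $\varphi$ and $\chi$ are $C^1$ and $C$-Lipschitz;
- $\|\varphi\|_\infty\le C$;
- either $\chi$ is odd or $\|\chi\|_\infty\le C$.

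For bounded $(\mathcal Q,b)$, both $s_t$ and $g_t$ are regular products. So is any linear map of bounded norm.

**Lemma A.1.** *Let $\Phi$ be a regular product, $Y$ admissible and $a$ a unit vector. Then $a\cdot\Phi(Y)$ is $C$-subgaussian, and $\mathbb E\|\nabla(a\cdot\Phi)(Y)\|^2\le C$.*

*Proof.* Put $F=a\cdot\Phi$. The identity
$$\Phi(y')-\Phi(y)=(\varphi(y')-\varphi(y))\odot\chi(y)+\varphi(y')\odot(\chi(y')-\chi(y))$$
gives, for all $y,y'$,
$$|F(y')-F(y)|\le L(y)\|y'-y\|,\qquad L(y)=C(1+\|a\odot\chi(y)\|).\tag{8}$$
We claim that $\mathbb E\chi_i(Y)^2\le C$. This is clear if $\chi$ is bounded. If $\chi$ is odd, then $\mathbb E\chi_i(Y-\mathbb EY)=0$, so $|\mathbb E\chi_i(Y)|\le C$, and (G2) bounds the variance. Hence $\mathbb EL(Y)^2\le C$, which proves the gradient bound.

The same estimate holds for $Y-\mathbb EY$. Oddness of $F$ and (8) then give $|\mathbb EF(Y)|\le C$.

Write $Y$ as an affine function of $\xi$. The factor $L$ in (8) is evaluated at one endpoint only. So an optimal coupling, Cauchy–Schwarz and (G1) give $|\mathbb E_\nu F-\mathbb EF|\le C\sqrt{\mathrm{KL}(\nu\|\mathsf P)}$ for every $\nu$. The variational formula yields $\log\mathbb Ee^{x(F-\mathbb EF)}\le Cx^2$ for all real $x$. ∎

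**Lemma A.2.** *On bounded sets of $(\mathcal Q,Q(c),M(c),v,b)$ with $\mathcal Q,Q(c)\succeq0$, the coefficients (3) and $\bar\psi_v$ are bounded by $C$ and are $C$-Lipschitz. All matrices are measured in operator norm. For $\omega$, both constants can be taken to be $Cr/d$.*

*Proof.* Let $\Phi,\Phi'$ be among $s_t$, $bs_t$, $g_t$ and the maps $y\mapsto z_t$. It suffices to treat the quantities
$$\mathbb E[a\cdot\Phi],\qquad \mathbb E[(a\cdot\Phi)(a'\cdot\Phi')],\qquad \mathbb E[\partial_{a''}(a\cdot\Phi)]$$
for unit vectors $a,a',a''$. Indeed, $\omega$ is $1/d$ times a sum of $r$ averages of terms of the second type. Boundedness follows from Lemma A.1.

For the Lipschitz bound, interpolate linearly between two parameter values, and normalize the direction to have norm one. Let $\dot y$ and $\dot\Omega$ be the derivatives of the mean and covariance of $Y$. The derivative of an expectation $\mathbb EF(Y)$ is $\mathbb E\,\mathscr DF(Y)$, where
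$$\mathscr D=\partial_{\rm par}+\dot y\cdot\nabla+\tfrac12\mathscr L_{\dot\Omega},\qquad \mathscr L_\Omega=\langle\Omega,\nabla^2\rangle,$$
and $\partial_{\rm par}$ differentiates the explicit dependence on $(\mathcal Q,b)$.

The map $\partial_{\rm par}g_t=\sigma'(h_t)\odot(\dot{\mathcal Q}s_t+\dot bz_t)$ is a regular product, and so is $\partial_{\rm par}(bs_t)$. We next show that $\mathscr L_\Omega\Phi$ is a sum of at most three regular products whenever $\Omega$ is symmetric with $\|\Omega\|\le C$.

Drop the index $t$, and write $h=Ay$ and $u=\mathcal Q\sigma(h)+A'y$. Put $T=A\Omega A^\top$. Let $\mathsf t$ and $\mathsf t'$ be the diagonals of $T$ and $A\Omega A'^\top$. Then $\mathscr L_\Omega s=\mathsf t\odot\sigma''(h)$ and
$$\mathscr L_\Omega g=\mathsf t\odot\sigma'''(h)\odot u+\sigma'(h)\odot\mathcal Q(\mathsf t\odot\sigma''(h))+2\sigma''(h)\odot[(\mathcal Q\odot T)\sigma'(h)+\mathsf t'].$$
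In the first two terms the last factor is odd and Lipschitz. For the third, Cauchy–Schwarz bounds the $\ell^1$ norm of every row and column of $\mathcal Q\odot T$ by $\|\mathcal Q\|\|T\|$. The bracket is therefore entrywise bounded and $C$-Lipschitz, as required.

By Lemma A.1, $\mathscr D(a\cdot\Phi)$ is bounded in $L^2$. This settles the first type. The second follows from
$$\mathscr D(FF')=F\,\mathscr DF'+F'\,\mathscr DF+\nabla F\cdot\dot\Omega\nabla F'.$$
For the third, $\partial_{a''}$ commutes with $\mathscr D$. The contributions of $\partial_{\rm par}$ and $\mathscr L_{\dot\Omega}$ are gradients of regular products, which Lemma A.1 controls. The remaining operator $\partial_{a''}\partial_{\dot y}$ equals $\mathscr L_\Omega$ with $\Omega$ the symmetric part of $a''\dot y^\top$. ∎

### A.3 The deterministic system

In the definition (3), provisionally replace $\mathcal Q$ and $Q(c)$ by their projections onto the positive semidefinite cone. Then (4) is a finite-dimensional ODE with a locally Lipschitz right-hand side, so it has a unique maximal solution.

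Freeze the coefficients along this solution, and consider the linear equation
$$d\widehat W=-\mathbb E_c\Big[\widehat W\mathsf H+\sum_j(\mu_j\bar\psi_j^\top+\Sigma_j\widehat W\mathsf A_j)\Big]d\vartheta+dN,\qquad\widehat W_0=W_0.$$
Here $N$ is a Gaussian martingale with covariance rate $\delta\,\mathbb E_c\sum_j\Sigma_j\otimes\mathsf C_j\succeq0$. By Itô's formula, $\mathbb E\widehat W$ and $P\mapsto\mathbb E\widehat W^\top P\widehat W$ solve the same linear equations as $\bar m$ and $\bar S$, so they are equal to them. Consequently
$$\bar S(P)\succeq\bar m^\top P\bar m\quad(P\succeq0),\qquad\|\bar S(P)\|\le\|P\|\,\|\bar{\mathcal Q}\|,\qquad\|\bar m\|^2\le\|\bar{\mathcal Q}\|.\tag{9}$$
In particular the projections are never active, and $\bar{\mathcal Q}\succeq\bar G\bar G^\top$.

For a state or a difference of states, define
$$|O|_{P,a}=\|S(P)\|+\|m^\top a\|+\|v\|+|b|.$$
Let $\mathsf F$ be the right-hand side of (4). Consider two states that satisfy (9) and have bounded $\mathcal Q,v,b$, and let $\|P\|,\|a\|\le1$. Since $\delta|\operatorname{tr}(P\Sigma_j)|\le C$, Lemma A.2 gives $|\mathsf F(O)|_{P,a}\le C$ and
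$$|\mathsf F(O)-\mathsf F(O')|_{P,a}\le C\,\mathbb E_c\sum_{P',a'}|O-O'|_{P',a'}.\tag{10}$$
The sum runs over
$$P'\in\{I,\ \Sigma(c),\ P,\ P^\top,\ P\Sigma(c),\ P^\top\Sigma(c)\},\qquad a'\in\{a,\ \Sigma(c)a,\ \mu(c),\ P\mu(c),\ P^\top\mu(c)\}.$$
These are deterministic given $c$, and have norm at most $B$. It follows in particular that, under (H),
$$|\bar O_{(k+1)\delta}-\bar O_{k\delta}-\delta\mathsf F(\bar O_{k\delta})|_{P,a}\le C\delta^2.\tag{11}$$

### A.4 Fluctuations

Put $\varepsilon=\sqrt{q/n}\le1$. Let $k_*$ be the first $k$ with $\theta_k\notin\mathcal K_{B+1}$. All sums below are stopped at $k_*$.

**Martingale terms.** Let $\zeta_i$ be $r\times r$ martingale differences such that $a^\top\zeta_ia'$ is conditionally $C$-subexponential for all unit $a,a'$. Apply Bernstein's inequality on a product of two $1/4$-nets of the sphere, each of size at most $9^r$. Since $\delta\le B/n$ and $r\le q$, we get for $k\le n$
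$$\Big\|\delta\sum_{i<k}\zeta_i\Big\|_{L^{4q}}\le C\Big(\sqrt{\frac{r+q}n}+\frac{r+q}n\Big)\le C\varepsilon.\tag{12}$$
The same holds for vectors in $\mathbb R^r$ and for scalars.

**Increment of the state.** By (6),
$$S^+(P)=S(P)-\delta W^\top PU-\delta U^\top PW+\delta^2\sum_j\operatorname{tr}(P\Sigma_j)\psi_j\psi_j^\top+\delta^2\mathsf R,$$
where $\mathsf R=U^\top PU-\sum_j\operatorname{tr}(P\Sigma_j)\psi_j\psi_j^\top$ and $\Sigma_1$ is the covariance of the cluster just drawn.

Leave $\mathsf R$ aside. By (7), the conditional mean of the rest of the increment of $(S,m,v,b)$ is exactly $\delta\mathsf F(O)$.

Test $W^\top PU$, $U^\top PW$, $U^\top a$, $\psi_j\psi_j^\top$ and $\psi_v$ against unit vectors. By Lemma A.1, conditionally on $c$, each result is a sum or a $t$-average of products of at most two $C$-subgaussian variables. It is therefore $C$-subexponential. The increment of $b$, divided by $\delta$, is at most $C(1+\|x_0\|^2+\|x_1\|^2)/d$ and is also $C$-subexponential. Hence (12) applies to all the centered increments.

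**Remainder.** Let $\Xi=\psi_0\psi_0^\top+\psi_1\psi_1^\top+K\succeq0$. Expand $U^\top PU$ and use $\|Ka\|^2\le\|K\|\,a^\top Ka$. For all $a,a'$, we obtain
$$|a^\top\mathsf Ra'|\le C\,\Upsilon\,(a^\top\Xi a)^{1/2}(a'^\top\Xi a')^{1/2},$$
where
$$\Upsilon=\sum_{j,j'}\big|x_j^\top Px_{j'}-\mathbf 1_{j=j'}\operatorname{tr}(P\Sigma_j)\big|+\sum_j\big(\|W^\top Px_j\|^2+\|W^\top P^\top x_j\|^2\big)+\|K\|.$$
By Cauchy–Schwarz over the steps,
$$\Big\|\delta^2\sum_{i<k}\mathsf R_i\Big\|\le C\Big(\delta\max_i\Upsilon_i\Big)\Big\|\delta\sum_{i<k}\Xi_i\Big\|.$$
The last factor is at most $C$ in $L^{4q}$, by Lemma A.1 and (12).

By (G3) and $\|K\|\le C(1+\|z_0\|^2+\|z_1\|^2)$, we have $\|\Upsilon_i\|_{L^{4q}}\le C(\sqrt{dq}+q+r)$. The maximum over $n$ steps costs a factor $n^{1/(4q)}\le e$. Since $\delta d\le2B$, the first factor is at most $C\varepsilon$ in $L^{4q}$. The accumulated remainder is thus at most $C\varepsilon$ in $L^{2q}$.

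### A.5 Conclusion

Let $O_k$ be the state of $\theta_k$, and set
$$\mathsf{err}_k=\sup_{\|P\|,\|a\|\le1}\Big\|\,\big|O_{k\wedge k_*}-\bar O_{(k\wedge k_*)\delta}\big|_{P,a}\Big\|_{L^{2q}}.$$
The supremum is outside the expectation. Combine (10), (11) and Section A.4, using Minkowski's inequality for the average over $c$. This gives
$$\mathsf{err}_k\le C\varepsilon+C\delta\sum_{i<k}\mathsf{err}_i.$$
By Grönwall's lemma, $\mathsf{err}_k\le C_1\varepsilon$ for all $k\le n$.

Apply Markov's inequality to the pairs $(P,a)$ and $(I,0)$ at each step. With probability at least $1-2ne^{-4q}\ge1-e^{-q}$, all these stopped errors are at most $e^2C_1\varepsilon$. For $q\le n/C$ this bound is less than $1$. By (H), an exit from $\mathcal K_{B+1}$ would force an error larger than $1$ for the pair $(I,0)$. Hence $k_*>n$ on this event. ∎

## Appendix B. Proof of Theorem 2.2

### B.1 Reduction to finitely many Gaussian variables

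Replace $\int_0^t\sqrt{2\epsilon_s}\,d\mathsf B_s$ by its conditional expectation given the increments of $\mathsf B$ on a finite grid. The sampler becomes
$$X_t=N_t\xi+\int_0^t[\Delta_sX_s+\Gamma_sW\sigma(\tilde Z_s)]\,ds,\qquad\tilde Z_s=W^\top X_s+p_sv.$$
Here $\xi$ is a finite-dimensional standard Gaussian vector whose first block is $X_0$, and $\|N_t\|\le C$.

As the grid is refined, $X_t$ converges in $L^2$ to the solution of (1), by Grönwall's lemma. Total variation is lower semicontinuous under weak convergence. It therefore suffices to prove bounds that are uniform in the grid.

The maps $X_t$ and $\tilde Z_t$ are odd and $C$-Lipschitz in $(\xi,v)$. Let $D_s=\operatorname{diag}\sigma'(\tilde Z_s)$. Let $J(t,s)$ be the propagator of the linear equation with matrix $\Delta_sI+\Gamma_sWD_sW^\top$. Then $\|J\|,\|J^{-1}\|\le C$, and
$$J(t,s)=e^{\int_s^t\Delta}\sum_{k\ge0}\ \int_{s<s_k<\dots<s_1<t}\ \prod_{j=1}^k\big(\Gamma_{s_j}WD_{s_j}W^\top\big)\,ds_1\cdots ds_k.\tag{13}$$

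### B.2 Products of dependent diagonal matrices

Let $y=(\xi,\mathbf v)$, where $\mathbf v$ is deterministic with $\|\mathbf v\|\le C$. A *chain of length $k$* is a product
$$P(y)=L_0D_1(y)L_1\cdots D_k(y)L_k.$$
The $L_j$ are deterministic matrices of norm at most one. The $D_j=\operatorname{diag}\varphi_j(y)$ are diagonal, with $\varphi_j$ even, $C^1$, $1$-Lipschitz, and entrywise bounded by one. No independence is assumed.

**Lemma B.1.** *Let $P$ be a chain of length $k$, let $a$ be a unit vector, and let $\Phi$ be odd, $C^1$ and $1$-Lipschitz. For $q\ge2$, each of*
$$\Big(\sum_i\|(Pa)_i\|_{L^q}^2\Big)^{1/2},\qquad\|\nabla(a^\top P\Phi)\|_{L^q},\qquad\frac{\|a^\top P\Phi\|_{L^q}}{C\sqrt q}$$
*is at most $\big(C\sqrt{q(k+1)}\big)^k$.*

*Proof.* Let $N_k(q)$ and $M_k(q)$ be the suprema of the first two quantities over all chains, $a$, $\Phi$ and $\mathbf v$. The gradient is taken in $y$. Clearly $N_0,M_0\le1$.

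The function $F=a^\top P\Phi$ is odd, so $\mathbb EF(\xi,0)=0$. Integrating along the segment from $0$ to $\mathbf v$ gives $|\mathbb EF|\le CM_k(q)$. With (G2),
$$\|a^\top P\Phi\|_{L^q}\le C\sqrt q\,M_k(q).\tag{14}$$
It remains to bound $N_k$ and $M_k$.

Write $P=P_j^-D_jP_j^+$, where $P_j^-$ and $P_j^+$ are chains of lengths $j-1$ and $k-j$. In $a'^\top Pa$, differentiating the factor $D_j$ produces a vector of norm at most $\|(P_j^{-\top}a')\odot(P_j^+a)\|$, where $P_j^{-\top}$ is the transpose of $P_j^-$.

Choose exponents with $1/q_j'+1/q_j''=1/q$. By (G2), Minkowski's inequality in $L^{q/2}$ and Hölder's inequality,
$$\|(Pa)_i\|_{L^q}\le|\mathbb E(Pa)_i|+C\sqrt q\sum_{j=1}^k\Big(\sum_l\|(P_j^-)_{il}\|^2_{L^{q_j'}}\|(P_j^+a)_l\|^2_{L^{q_j''}}\Big)^{1/2}.$$
Take the $\ell^2$ norm in $i$, and sum first over $i$ and then over $l$. This gives
$$N_k(q)\le1+C\sqrt q\sum_{j=1}^kN_{j-1}(q_j')\,N_{k-j}(q_j'').$$
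Similarly,
$$\|\nabla(a^\top P\Phi)\|\le1+\sum_j\|(P_j^{-\top}a)\odot(P_j^+\Phi)\|.$$
The transpose of a chain is a chain. Applying (14) to each coordinate of $P_j^+\Phi$, we get
$$M_k(q)\le1+C\sum_{j=1}^k\sqrt{q_j''}\,N_{j-1}(q_j')\,M_{k-j}(q_j'').$$

Now fix $k$ and $q$, and set $q_*=q(k+1)$. For $0\le i\le k$, let $T_i$ be the larger of $N_i$ and $M_i$ at the exponent $q_*/(i+1)$. These exponents are compatible with Hölder's inequality, because $j+(i-j+1)=i+1$. With $A=C\sqrt{q_*}\ge1$, we obtain
$$T_0\le1,\qquad T_i\le1+A\sum_{j=1}^iT_{j-1}T_{i-j}.$$
By induction, $T_i\le(2A)^i\,\mathrm{Cat}_i\le(8A)^i$, where $\mathrm{Cat}_i$ is the $i$-th Catalan number. Take $i=k$. ∎

The $k$-th integrand in (13) is $C^k$ times a chain, and its domain has volume at most $1/k!$. The bound in Lemma B.1 grows only like $C_q^k\sqrt{k!}$, so the series can be summed. We draw two consequences.

First, each integrand of $W^\top Ja$ or $W^\top J^\top a$ is $C^k$ times a chain applied to $W^\top a$. Hence
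$$\sum_i\|(W^\top J(t,s)a)_i\|_{L^q}^2+\sum_i\|(W^\top J(t,s)^\top a)_i\|_{L^q}^2\le C_q\|W^\top a\|^2.\tag{15}$$

Second, let a dot denote differentiation in a parameter direction with $\|\dot W\|+\|\dot v\|+|\dot b|\le1$. Then
$$\dot X_t=\int_0^t\Gamma_sJ(t,s)\Big[\dot bX_s+\dot W\sigma(\tilde Z_s)+WD_s(\dot W^\top X_s+p_s\dot v)\Big]ds.$$
Take $\mathbf v=(v,\dot v)$. The maps $\dot bX_s+\dot W\sigma(\tilde Z_s)$ and $\dot W^\top X_s+p_s\dot v$ are odd and $C$-Lipschitz in $y$. The factor $WD_s$ lengthens the chain by one. So for every unit vector $a$,
$$\|a\cdot\dot X_t\|_{L^q}+\|\nabla(a\cdot\dot X_t)\|_{L^q}\le C_q.\tag{16}$$

### B.3 Integration by parts

From here on, spatial derivatives are taken in $\xi$. For a unit vector $a$, put $\ell_s=W^\top J(t,s)^\top a$. Differentiating the sampler twice gives
$$\nabla^2(a\cdot X_t)=\int_0^t\Gamma_s\,(\partial\tilde Z_s)^\top\operatorname{diag}\big(\ell_s\odot\sigma''(\tilde Z_s)\big)\,\partial\tilde Z_s\,ds.$$
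Since $\|\ell_s\|\le C$ and $\|\partial\tilde Z_s\|\le C$, we have pointwise
$$\|\nabla^2(a\cdot X_t)\|_F\le C,\qquad\|\nabla^2(a\cdot X_t)\|\le C\int_0^t\|\ell_s\|_\infty\,ds.\tag{17}$$

Let $F=E^\top X_t$. Its Jacobian $\partial F$ has norm at most $C$. Keeping only the derivative in $X_0$,
$$\partial F\,\partial F^\top\succeq E^\top J(t,0)J(t,0)^\top E\succeq I_R/C.\tag{18}$$
Define $V=\partial F^\top(\partial F\,\partial F^\top)^{-1}\dot F$. By (17) and (18),
$$\|V\|+\|\partial V\|_F\le C(\|\dot F\|+\|\partial\dot F\|_F).$$
The right-hand side is bounded in $L^2$ by (16).

Let $\phi$ be smooth with bounded gradient and $|\phi|\le1$. The derivative of $\mathbb E\phi(F)$ in the parameter direction is
$$\mathbb E[\nabla\phi(F)\cdot\dot F]=\mathbb E[\nabla(\phi\circ F)\cdot V]=\mathbb E[\phi(F)(\xi\cdot V-\operatorname{div}V)].$$
By (G4), its absolute value is at most $C$. Integrate along the segment from $\theta$ to $\theta'$, which lies in $\mathcal K_B$, and take the supremum over $\phi$. ∎

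## Appendix C. Proof of Corollary 2.3

In any ambient dimension, $(W^\top X_t,E^\top X_t)$ solves (5) with $\mathcal Q=W^\top W$ and $G=W^\top E$. Thus $\nu_t(\mathcal Q,G,v,b)$ is the projected density of the model in $\mathbb R^{R+r}$ with
$$E'=\begin{pmatrix}I_R\\0\end{pmatrix},\qquad W'=\begin{pmatrix}G^\top\\(\mathcal Q-GG^\top)^{1/2}\end{pmatrix}.$$
We realize both the trained and the deterministic statistics in this way, the latter being possible by (9).

Apply Theorem 2.1 with $P=I$ and $a$ ranging over the columns of $E$, replacing $q$ by $q+\log R$. With probability at least $1-e^{-q}$, the two sets of statistics differ by at most $C\varepsilon$.

For $A,A'\succeq0$,
$$\|A^{1/2}-A'^{1/2}\|\le\min\Big\{\|A-A'\|^{1/2},\ \frac{\|A-A'\|}{\sqrt{\lambda_{\min}(A)}}\Big\}.$$
The first bound is [25, Theorem X.1.1]. The second follows, for invertible $A$, from
$$A^{1/2}-A'^{1/2}=\int_0^\infty e^{-xA^{1/2}}(A-A')\,e^{-xA'^{1/2}}\,dx.$$
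The two matrices $W'$ therefore differ by at most $C\varepsilon/\sqrt{\kappa+\varepsilon}$. Theorem 2.2, with a larger $B$, concludes the proof. ∎

## Appendix D. Proof of Theorem 3.1

### D.1 The overlap

Here $\dot m=-m(\mathsf H+\mathsf A_0+\mathsf A_1)$, so $\bar G\equiv0$. The drift is bounded uniformly in $r\le d$. We can therefore fix $\tau_0\le1$ so that $\|\bar{\mathcal Q}-I\|\le1/4$ and $|\bar b|\le1/2$ on $[0,\tau_0]$. Constants may now depend on $\tau_0$, but not on $\gamma_0$.

Put $G_k=W_k^\top E$, and apply Theorem 2.1 with $q=2r$. For $\gamma_0$ small, with probability at least $1-d^{-2}$, we have for all $k\le n$
$$\|\mathcal Q_k-\bar{\mathcal Q}_{k\delta}\|+\|G_k\|\le C_1\sqrt{r/d}\le\tfrac14,\qquad|b_k|\le1.\tag{19}$$
Let $k_*$ be the first step at which (19) fails.

Consider a step before $k_*$. By (6), $G^+=G-\delta U^\top E$, with
$$U^\top E=(E\cdot x_0)\psi_0+(E\cdot x_1)\psi_1+KG.$$
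By (7), $\|\mathbb E\,U^\top E\|\le C\|G\|$. Given $(z_0,z_1)$, the variables $E\cdot x_0$ and $E\cdot x_1$ are independent, with variance $1-G^\top\mathcal Q^{-1}G\ge1/2$. Also $\psi_0-\psi_1=s_{1/2}$, and each entry of $h_{1/2}$ is a centered Gaussian of variance at least $1/4$. Therefore
$$\mathbb E\|U^\top E\|^2\ge\tfrac12\mathbb E(\|\psi_0\|^2+\|\psi_1\|^2)\ge\tfrac14\mathbb E\|s_{1/2}\|^2\ge r/C.$$
It follows that
$$\mathbb E\|G_{(k+1)\wedge k_*}\|^2\ge(1-C\delta)\,\mathbb E\|G_{k\wedge k_*}\|^2+\frac{\delta^2r}C\,\mathbb P(k_*>k),$$
and hence $\mathbb E\|G_{n\wedge k_*}\|^2\ge r/(Cd)$.

Before $k_*$ we have $\|U^\top E\|_{L^4}\le C\sqrt r$. Consequently
$$\|G_{n\wedge k_*}\|_{L^4}\le C_1\sqrt{r/d}+C\delta n^{1/4}\sqrt r\le C\sqrt{r/d}.$$
So the event $\{k_*\le n\}$ contributes only $O(r/d^2)$ to the second moment. On its complement, $\|G_n\|^2\le C_1^2r/d$. Hence, with probability at least $1/C$,
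$$k_*>n\quad\text{and}\quad\|G_n\|^2\ge r/(Cd).\tag{20}$$
This proves the first claim.

### D.2 The density

Let $r=\lfloor\gamma d\rfloor$. The drift of $b$ is $(1-b)/2-\omega(\mathcal Q)$, and $\omega$ is $C\gamma$-Lipschitz by Lemma A.2. The stopped martingale part of $b$ tends to zero uniformly in probability, by Doob's inequality. With (19) and Grönwall's lemma, we get with probability tending to one
$$|b_n-\bar b_\tau|\le C\gamma^{3/2}+o(1).\tag{21}$$

Fix trained weights satisfying (20) and (21), and let $t\le1/2$. Put $Y_t=E\cdot X_t$ and $\mathsf k_t=\exp\int_0^t\Delta_s\,ds$. Let $\bar{\mathsf k}_t$ be the same quantity computed with $\bar b_\tau$. Since $\bar G=0$, the predicted law is $\mathcal N(0,\bar{\mathsf k}_t^2)$.

For the true sampler,
$$Y_t=\mathsf k_t\Big[Y_0+\int_0^t\Gamma_s\mathsf k_s^{-1}\,G_n\cdot\sigma(Z_s)\,ds\Big].$$
Let $\partial_E$ denote the derivative with respect to $X_0$ in the direction $E$. Gaussian integration by parts gives
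$$\mathbb E[Y_0Y_t]=\mathsf k_t\Big[1+\int_0^t\Gamma_s\mathsf k_s^{-1}\,\mathbb E\big[G_n^\top D_s\,\partial_EZ_s\big]\,ds\Big].$$
The vector $\partial_EZ_s$ starts at $G_n$ and solves a linear equation with bounded matrix. So $\|\partial_EZ_s-G_n\|\le Cs\|G_n\|$.

Each $Z_{s,i}$ is an odd $C$-Lipschitz function of $X_0$, and thus has bounded second moment. As $\tanh'$ is positive, $\mathbb ED_s\succeq I/C$. Finally $\Gamma_s=1/(1-s)\ge1$. For a small constant $t_0$, we conclude that
$$(\mathbb EY_{t_0}^2)^{1/2}\ge\mathbb E[Y_0Y_{t_0}]\ge\mathsf k_{t_0}(1+\|G_n\|^2/C).$$
By (20) and (21), for $\gamma_0$ small and $d$ large, $\mathbb EY_{t_0}^2-\bar{\mathsf k}_{t_0}^2\ge\gamma/C$.

Both laws have fourth moment at most $C$. By a maximal coupling and Cauchy–Schwarz, their second moments differ by at most $Cd_{\rm TV}^{1/2}$. This proves the second claim. ∎

## Appendix E. Proof of Theorem 4.1

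We show that the trained parameters concentrate at scale $d^{-1/2}$, up to logarithms. The symmetry among hidden units then forces $\|\ell_s\|_\infty$ to be small, and (G5) applies. We may assume $d\ge3$, and we set $L=\log d$. We condition throughout on the clusters $c_1,\dots,c_n$.

### E.1 A truncated chain

Use the coordinates $(W,v,\sqrt d\,b)$, with Euclidean norm
$$|\theta|^2=\|W\|_F^2+\|v\|^2+db^2.$$
Let $e_t=f_\theta(t,x_t)-x_1$, so that $u_t=W^\top e_t$. The update is $\theta^+=\theta-\delta\mathbf U$, where
$$\mathbf U=\mathbb E_t\Big(e_ts_t^\top+x_tg_t^\top+\tfrac\lambda2W,\quad p_tg_t+\tfrac\lambda2v,\quad\frac{x_t\cdot e_t}{\sqrt d}\Big).$$
Write the sample as $x_0=\xi^0$ and $x_1=\mu(c)+\Sigma(c)^{1/2}\xi^1$, with $\xi=(\xi^0,\xi^1)$ standard Gaussian. We modify the chain in three ways:

1. $\xi$ is projected onto the ball of radius $3\sqrt d$.
2. In the definition of $g_t$, the entries of $u_t$ are clipped to $[-L,L]$.
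3. The parameters are projected onto the convex set $\mathcal K_B$, initially and after each step.

For $\theta\in\mathcal K_B$, the vectors $x_t,s_t,e_t,u_t$ are odd $C$-Lipschitz functions of $(\xi,\mu(c),v)$. Their inner products with unit vectors are thus $C$-subgaussian. The vector $g_t$ is odd and $CL$-Lipschitz in the same variables, so $\|\mathbb Eg_tg_t^\top\|\le CL^2$. All five vectors have norm at most $C\sqrt d$.

The first modification is active at a given step with probability at most $e^{-d/C}$. The vector $u_t$ is a $C\sqrt d$-Lipschitz function of $(\alpha_t,\beta_t,p_t)\in[-B,B]^3$. A net argument therefore bounds the probability that the second is active by $Crd^{3/2}e^{-L^2/C}$.

Since $n\le d^B$, the two chains coincide on $\mathcal A$ outside an event of probability $C/d$. It suffices to bound $\mathbb E\,\mathfrak d(\theta_n)$ for the modified chain, which we consider from now on.

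### E.2 Concentration of the trained parameters

**Lemma E.1.** *If $F$ is $1$-Lipschitz on $(\mathcal K_B,|\cdot|)$, then $\|F(\theta_n)-\mathbb EF(\theta_n)\|_{L^q}\le C_qL^2/\sqrt d$.*

*Proof.* For random vectors $f,f'$, Cauchy–Schwarz applied to each row gives
$$\|\mathbb E[ff'^\top]\|_F\le\|\mathbb Ef'f'^\top\|^{1/2}(\mathbb E\|f\|^2)^{1/2}.\tag{22}$$

*Changing the parameters.* Use the same Gaussian $\xi$ for $\theta$ and $\theta'$, and put $D=|\theta-\theta'|$. Drop the index $t$, and let $w_i$ be the $i$-th column of $W$. We have
$$\|h_i-h_i'\|_{L^4}\le C(\|w_i-w_i'\|+|v_i-v_i'|),$$
$$e-e'=(b-b')x+(W-W')s+W'(s-s'),$$
$$u-u'=(W-W')^\top e+W'^\top(e-e'),$$
$$|g_i-g_i'|\le C|h_i-h_i'|\,|u_i|+C|u_i-u_i'|.$$
Taken in order, these show that $s-s'$, $e-e'$, $u-u'$ and $g-g'$ all have mean squared norm at most $CD^2$. The last step uses $\|u_i\|_{L^4}\le C$.

Write $es^\top-e's'^\top=(e-e')s^\top+e'(s-s')^\top$. Then (22) and the pointwise bounds give
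$$|\mathbb E(\mathbf U-\mathbf U')|\le CD,\qquad\mathbb E|\mathbf U-\mathbf U'|^2\le CdD^2.\tag{23}$$
No factor $L$ appears here.

*Changing the sample.* Now fix $\theta$. Let $\xi'$ be arbitrarily coupled with the standard Gaussian $\xi$, and put $\mathsf w^2=\mathbb E\|\xi-\xi'\|^2$. Expand
$$es^\top-e's'^\top=(e-e')s^\top+e(s-s')^\top-(e-e')(s-s')^\top,$$
and likewise for $xg^\top$. Apply (22) to the first two terms, where the undifferenced factor depends only on $\xi$. Bound the third directly. This gives
$$|\mathbb E(\mathbf U-\mathbf U')|\le CL(\mathsf w+\mathsf w^2),\qquad\mathbb E|\mathbf U-\mathbf U'|^2\le CL^2d\,\mathsf w^2.\tag{24}$$

*Coupling.* Let $\nu$ be any law for the Gaussian variables defining $W_0$ and the $n$ samples, with relative entropy $\mathcal H<\infty$. Couple it with the true law one block at a time, using at each step an optimal coupling of the conditional laws. The true block remains standard Gaussian given the past of both chains.

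Let $\mathsf w_k^2$ be the conditional cost of block $k$. By (G1) and the chain rule for relative entropy, $\sum_k\mathbb E\mathsf w_k^2\le2\mathcal H$.

Let $D_k$ be the distance between the two chains. The projection onto $\mathcal K_B$ is a contraction and $\delta d\le2B$. So (23) and (24) give
$$\mathbb E[D_{k+1}^2\mid\text{past}]\le(1+C\delta)D_k^2+C\delta L^2\mathsf w_{k+1}^2(1+D_k).$$
Put $\mathcal V_k=(D_k^2+1/d)^{1/2}$. By concavity of the square root,
$$\mathbb E[\mathcal V_{k+1}\mid\text{past}]\le(1+C\delta)\mathcal V_k+CL^2\mathsf w_{k+1}^2/\sqrt d.$$
Also $\mathbb E\mathcal V_0\le C(1+\mathcal H)/\sqrt d$. Therefore
$$|\mathbb E_\nu F-\mathbb EF|\le\mathbb ED_n\le CL^2(1+\mathcal H)/\sqrt d.$$
The variational formula gives $\log\mathbb E\exp\big(\pm\sqrt d\,(F-\mathbb EF)/(CL^2)\big)\le1$, which implies the lemma. ∎

### E.3 Delocalization over hidden units

The initial law, the update and the projection are invariant under signed permutations of the hidden units. So is the law of $\theta_n$. In particular $a\cdot w_i$ is centered, and Lemma E.1 gives
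$$\mathbb E(a\cdot w_i)^2\le CL^4/d.\tag{25}$$

Fix a grid as in Appendix B.1, a time $s\le t$ and an exponent $q\ge4$. Define
$$F_i(\theta)=\|\ell_{s,i}\|_{L^q},\qquad \ell_{s,i}=a^\top J(t,s)w_i,$$
where the norm is taken over the sampler noise. The variables $F_i(\theta_n)$ are exchangeable. By (15) and (25),
$$\mathbb EF_i^2=\frac1r\sum_j\mathbb EF_j^2\le\frac{C_q}r\,\mathbb E\|W^\top a\|^2\le\frac{C_qL^4}d.\tag{26}$$

We claim that $F_i$ is $C_q$-Lipschitz on $\mathcal K_B$. Differentiate $\ell_{s,i}$ in a unit parameter direction, using Duhamel's formula for $J$. The terms in which $W$ or $b$ is differentiated explicitly are bounded pointwise by $C$. The remaining term is
$$\int_s^t\Gamma_{s'}\sum_j\ell_{s',j}\;\sigma''(\tilde Z_{s',j})\;\dot{\tilde Z}_{s',j}\;\big(W^\top J(s',s)w_i\big)_j\,ds'.$$
Here $\dot{\tilde Z}_{s',j}=\dot w_j\cdot X_{s'}+w_j\cdot\dot X_{s'}+p_{s'}\dot v_j$, which is bounded in $L^{3q}$ by (14) and (16). Hölder's inequality, Cauchy–Schwarz in $j$ and (15) bound the $L^q$ norm of the integral by $C_q$. This proves the claim.

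Lemma E.1 and (26) now give $\mathbb EF_i^q\le(C_qL^2/\sqrt d)^q$. Hence
$$\mathbb E_{\theta_n}\big\|\,\|\ell_s\|_\infty\big\|_{L^4}\le\Big(\sum_i\mathbb EF_i^q\Big)^{1/q}\le C_q\,L^2\,d^{-1/2+1/q}.\tag{27}$$

### E.4 Conclusion

Fix $\theta_n$ and let $F=a\cdot X_t$. By (18) with $E=a$, we have $1/C\le\|\nabla F\|\le C$.

Let $f_k^2$ be the squared norm of the $k$-th Hermite component of $F$. Then
$$\mathbb E\|\nabla F\|^2=\sum_{k\ge1}kf_k^2,\qquad \mathbb E\|\nabla F\|^2+\mathbb E\|\nabla^2F\|_F^2=\sum_{k\ge1}k^2f_k^2.$$
Cauchy–Schwarz and (17) give
$$\operatorname{Var}F\ge\frac{(\mathbb E\|\nabla F\|^2)^2}{\mathbb E\|\nabla F\|^2+\mathbb E\|\nabla^2F\|_F^2}\ge\frac1C.$$

By (G5), the second bound in (17), and (27), the expected distance to the matching Gaussian is at most $C_qL^2d^{-1/2+1/q}$, uniformly in the grid. As the grid is refined, $F$ converges in $L^2$, and so its mean and variance converge. Lower semicontinuity and Fatou's lemma transfer the bound to the sampler (1). Choose $q>1/\iota$ and average over the clusters. ∎
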